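# Stochastic minimax problems with the extended Kurdyka–Łojasiewicz property and no weak convexity: near-optimal rates for θ < 1 and hardness at θ = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic minimax problems whose objective is only Lipschitz in an unconstrained primal variable. The dual variable ranges over a compact convex set, its gradient is mean-square Lipschitz in both variables, and it satisfies a global Kurdyka–Łojasiewicz (KŁ) inequality with exponent $\theta\in[0,1]$. For every $\theta<1$ and $\varepsilon\le\delta\le1$, we determine, up to logarithms, the dimension-free complexity of finding a $(\delta,\varepsilon)$-Goldstein stationary point of the value function. It is

$$\delta^{-1}\varepsilon^{-3}+\delta^{-(3-2/\theta)_+}\,\varepsilon^{-\frac{1+\theta}{1-\theta}}$$

when both gradients are stochastic, and $\delta^{-1}\varepsilon^{-\max\{3,\,\theta/(1-\theta)\}}$ when the dual gradient is exact. The lower bounds cover all randomized first-order algorithms. Game-stationary points can also be found with polynomially many queries for each $\theta<1$. At $\theta=1$, finding one is as hard, up to polynomial factors, as smooth min-max optimization on a cube with no structural assumption, which is known to need exponentially many queries.

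## 1 Introduction

We consider

$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathcal Y}\ F(x,y):=\mathbb E_{\xi}[f(x,y;\xi)],\tag{P}$$

where $F$ is nonconvex and nonsmooth in $x$, and smooth but possibly nonconcave in $y$. Distributionally robust training of a neural network is a typical example.

Khan and Xu (2026) developed a variance-reduced method for such problems under an *extended* KŁ property. Its endpoint $\theta=1$ covers every concave dual on a compact set. Their nonsmooth theory requires a composite objective $\varphi(h(c(x;\xi)),y;\xi)$ with $c$ smooth, $h$ convex and $\varphi$ monotone in its first argument. These conditions make $F$ weakly convex in $x$, and they exclude general ReLU networks.

We ask what the KŁ property gives when weak convexity is absent. The answer has three parts. For small $\theta$, the maximization costs only logarithmic factors. For larger $\theta$, it has a polynomial cost whose exponent we identify. At $\theta=1$, the property no longer makes game stationarity tractable, although concavity still does.

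### 1.1 Related Works

| Source | Primal | Dual | Criterion | Complexity ($\delta=\varepsilon$) |
|---|---|---|---|---|
| Cutkosky et al. (2023) | Lipschitz | none | Goldstein | $\Theta(\varepsilon^{-4})$ |
| Shi and Luo (2026) | Lipschitz | concave | Goldstein type | polynomial in $d_x,d_y,1/\varepsilon$ |
| Khan and Xu (2026), online | weakly convex composite | KŁ, stable under perturbation | nearly game stationary | $O(\varepsilon^{-4})$ for $\theta\le\frac35$; $O(\varepsilon^{-7})$ at $\theta=1$ |
| Theorem 2.4, online | Lipschitz | KŁ, $\theta<1$ | Goldstein, value function | $\tilde\Theta\big(\varepsilon^{-\max\{4,\,\frac{1+\theta}{1-\theta}+(3-\frac2\theta)_+\}}\big)$ |
| Theorem 2.4, exact dual | Lipschitz | KŁ, $\theta<1$ | Goldstein, value function | $\tilde\Theta\big(\varepsilon^{-\max\{4,\,\frac1{1-\theta}\}}\big)$ |

The rows differ in their criteria and primal constraints, so they are not directly comparable.

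Li, Zhu and So (2025) treated deterministic weakly convex composite problems with a KŁ dual. Lu and Wang (2025) proved Hölder smoothness of the value function for smooth $F$ under a local KŁ condition. Our Lemma A.1 adapts their gradient formula to Lipschitz $F$.

For Lipschitz minimization, Zhang et al. (2020) gave dimension-free rates for Goldstein stationarity, and Cutkosky et al. (2023) found the optimal stochastic rate. Our outer loop is the online-to-nonconvex conversion of the latter. Kornowski et al. (2024) analyzed that loop with biased gradients. Shi and Luo (2026) removed weak convexity from nonconvex–concave problems using dimension-dependent zeroth-order methods. They also allow nonsmoothness in $y$.

Our estimators use the gradient differences of Fang et al. (2018), arranged in a binary tree as in Asi et al. (2021b), together with multilevel Monte Carlo (Blanchet and Glynn, 2015; Asi et al., 2021a). Our lower bounds use randomly rotated chains and Bernoulli noise (Carmon et al., 2020; Arjevani et al., 2023). Primal and dual chains were interleaved earlier for smooth strongly concave problems (Li et al., 2021). Pan and Li (2026) proved a lower bound for smooth Polyak–Łojasiewicz problems.

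### 1.2 Contributions

First, for $\theta<1$ we give an algorithm that needs no weak convexity, no composite structure and no KŁ inequality for perturbed objectives. Up to logarithms, it matches the optimal rate of Lipschitz minimization for $\theta\le3/5$ in the online setting, and for $\theta\le3/4$ with exact dual gradients.

Second, we prove matching lower bounds for every $\theta<1$ and $\varepsilon\le\delta\le1$. The new device is a *mask* of arbitrarily small height. It cancels the informative part of the primal gradient until the dual problem has been solved in distance, rather than in value.

Third, we reduce general smooth min-max optimization to game stationarity for (P) with $\theta=1$. With the theorem of Bernasconi et al. (2026), this separates the extended KŁ property from concavity and from every exponent below one.

### 1.3 Notations and Definitions

Norms are Euclidean, and $\hat x=x/\|x\|$. For a differentiable function $H$ that is maximized over a convex set with normal cone $\mathcal N$, its *slope* is $S[H](y)=\operatorname{dist}(0,-\nabla H(y)+\mathcal N(y))$. Put

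$$\Phi(x)=\max_{y\in\mathcal Y}F(x,y),\qquad \Gamma(x,y)=\Phi(x)-F(x,y),\qquad S(x,y)=S[F(x,\cdot)](y).$$

The Goldstein subdifferential $\partial_\delta\Phi(x)$ is the convex hull of the Clarke subgradients of $\Phi$ at points within distance $\delta$ of $x$.

**Definition 1.1.** A point $x$ is $(\delta,\varepsilon)$-*optimization stationary* (OS) if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\varepsilon$. A pair $(x,y)$ is $(\delta,\varepsilon)$-*game stationary* (GS) if $\operatorname{dist}(0,\partial_\delta[F(\cdot,y)](x))\le\varepsilon$ and $S(x,y)\le\varepsilon$.

In the *online* setting, a query returns the value and gradients of $f(\cdot,\cdot;\xi)$ at a feasible point. The sample $\xi$ is either fresh or reused, and is not otherwise observed. In the *exact-dual* setting, a query also returns $\nabla_yF$. *Complexity* means the number of queries needed to succeed with probability $2/3$ on every instance, in every dimension.

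## 2 Lipschitz Minimax Problems with θ < 1

**Assumption 2.1.**

1. $\mathcal Y$ is compact and convex with diameter at most $D$. The function $F$ is $\ell$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
2. $\nabla_yf$ is unbiased for $\nabla_yF$ with variance at most $\sigma^2$. For feasible $z=(x,y)$ and $z'$,
$$\mathbb E\|\nabla_yf(z;\xi)-\nabla_yf(z';\xi)\|^2\le L^2\|z-z'\|^2.$$
3. There is a Lebesgue-null set $Z$ such that, for $x\notin Z$ and all $y,y'$, the function $F(\cdot,y)$ is differentiable at $x$, $\nabla_xf$ is unbiased, $\mathbb E\|\nabla_xf\|^2\le\ell^2$, and
$$\mathbb E\|\nabla_xf(x,y;\xi)-\nabla_xf(x,y';\xi)\|^2\le L^2\|y-y'\|^2.$$

**Assumption 2.2.** $S(x,y)\ge\mu\,\Gamma(x,y)^\theta$ whenever $\Gamma(x,y)>0$.

**Remark 2.3.** The regularity conditions hold for $f=\varphi(u(x;\xi),y;\xi)$ whenever $u$, $\varphi$ and $\nabla\varphi$ are Lipschitz uniformly in $\xi$. In particular, $u$ may be a Lipschitz ReLU loss. Group-robust training with the penalty $\|y-\bar y\|^k$, $k\ge2$, on the group weights has $\theta=1-1/k$, by uniform convexity of the penalty.

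Since $\Gamma\le\ell D$, an exponent below $1/2$ implies the exponent $1/2$ with a different $\mu$. For the upper bounds we therefore assume $\theta\in[1/2,1)$ and write

$$\nu=\frac{1-\theta}{\theta}\in(0,1].$$

In the upper bounds, constants depend on $\theta$ and, polynomially, on $\ell,L,\sigma,D,\Delta,1/\mu$, which we may take to be at least one.

### 2.1 Algorithm

Let $g=c\,\varepsilon^{1/\nu}\le\delta$ with $c$ small. For an integer $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. Iterating this map reaches zero in at most $1+\log_2t$ steps. Let $\lambda=O(\log(2/g))$ exceed by two the length of every such chain used below.

**Links.** A *link of tolerance $\tau$* from $z'$ to $z$ estimates $\nabla_yF(z)-\nabla_yF(z')$ within $\tau$, with failure probability at most $\beta$. It costs $O((1+\|z-z'\|^2/\tau^2)\log(1/\beta))$ queries. Indeed, form $O(\log(1/\beta))$ independent batch means of same-sample differences, each accurate to $\tau/3$ with probability $3/4$. Return one that is within $2\tau/3$ of a majority of them (Nemirovski and Yudin, 1983).

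Similarly, a *fresh estimate* of $\nabla_yF(z)$ costs $O((1+\tau^{-2})\log(1/\beta))$. In the exact-dual setting, all these estimates are replaced by exact gradients.

**Dual refinement.** The routine $\mathrm{Refine}(x,y,s)$ has access to a reference point with a stored gradient estimate. From $y_0=y$, it runs

$$y_{t+1}=\operatorname{proj}_{\mathcal Y}(y_t+V_t/L)$$

and returns $y_{t+1}$ as soon as $L\|y_{t+1}-y_t\|\le s/4$. Here $V_0$ is the reference estimate plus a link of tolerance $s/64$, and $V_t$ is $V_{t^-}$ plus a link of tolerance $s/(64\lambda)$. As a safeguard, the routine returns $y$ if its step count exceeds $Cs^{\nu-1}$ or its path length exceeds $Cs^\nu$.

**Anchors.** Epoch $k$ starts at a point $x_k$ and builds an *anchor* $(x_k,y_k)$ with a stored gradient estimate.

- If $k\ge1$ and $R_k:=(k-k^-)\delta\le1$, the reference is anchor $k^-$.
- Otherwise put $R_k=1$. The reference is $(x_k,y_{\rm init})$ for a fixed $y_{\rm init}\in\mathcal Y$, with a fresh estimate of tolerance $g/(64\lambda)$.

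Starting from the dual point of the reference, apply Refine at $x_k$ with successively halved tolerances of the form $2^jg$. Begin with the smallest one that is at least $(1+L+\ell)R_k$, and end with the first one that is at most $\delta$. The result is $y_k$. Its stored estimate is the reference estimate plus a link of tolerance $g/(64\lambda)$.

**Primal estimator.** Let $s_j=2^{J-j}g$ for $0\le j\le J$, where $J$ is least with $s_0\ge(1+L)\delta$. At a point $w$ in epoch $k$, define $y^0=y_k$ and $y^j=\mathrm{Refine}(w,y^{j-1},s_j)$, with anchor $k$ as the reference. Draw independent $I_j\sim\mathrm{Bernoulli}(p_j)$, where $p_j=\min\{1,s_j^{2\nu}\}$, and a fresh sample $\xi$. Set

$$G(w)=\nabla_xf(w,y^0;\xi)+\sum_{j=1}^J\frac{I_j}{p_j}\big[\nabla_xf(w,y^j;\xi)-\nabla_xf(w,y^{j-1};\xi)\big].\tag{1}$$

Only the levels up to the largest $j$ with $I_j=1$ are computed.

> **Algorithm 1.** Set $x_0=0$. For $k=0,\dots,K-1$:
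> 1. Build anchor $k$. Set $x=x_k$ and $u=0$.
> 2. Repeat $T$ times. Draw $\tau$ uniformly from $[0,1]$ and $\zeta$ uniformly from the ball of radius $\delta/4$. Set $w=x+\tau u+\zeta$ and $x\leftarrow x+u$. Replace $u$ by the projection of $u-\alpha G(w)$ onto the ball of radius $\delta/(2T)$.
> 3. Set $x_{k+1}=x$.
>
> Output $(x_k,y_k)$ for a uniformly random $k<K$.

### 2.2 Roadmap of Convergence Analysis

A dual slope of size $s$ places $y$ within $O(s^\nu)$ of a maximizer. The primal gradient then has bias $O(s^\nu)$ (Lemma A.1), which explains the choice of $g$. Refine moves a distance $O(s^\nu)$ (Lemma A.2), so the accurate levels in (1) have small variance and are rarely needed. Each anchor is refined from its parent in the tree, which prevents drift along a set of near-maximizers (Lemma A.3).

The lower bounds hide about $1/(\varepsilon R)$ successive descent directions, at a scale $R\in[\delta,1]$. A mask (Lemma B.2) forces the algorithm to solve a new dual problem for each direction. That dual problem is made hard either by a long chain or by noise.

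### 2.3 Complexity Results

**Theorem 2.4.** Fix $\theta\in[0,1)$, and define

$$\mathsf C_{\rm on}=\delta^{-1}\varepsilon^{-3}+\delta^{-(3-2/\theta)_+}\,\varepsilon^{-\frac{1+\theta}{1-\theta}},\qquad \mathsf C_{\rm ex}=\delta^{-1}\varepsilon^{-\max\{3,\frac{\theta}{1-\theta}\}},$$

where $(3-2/\theta)_+=0$ at $\theta=0$. Let $0<\varepsilon\le\delta\le1$.

1. Under Assumptions 2.1 and 2.2, Algorithm 1 with suitable parameters finds a $(\delta,\varepsilon)$-OS point with probability at least $2/3$. It uses $\tilde O(\mathsf C_{\rm on})$ online queries, or $\tilde O(\mathsf C_{\rm ex})$ exact-dual queries.
2. There are absolute constants $C_0,\varepsilon_0>0$ with the following property. If $\ell,L,\sigma,D,\Delta,1/\mu\ge C_0$ and $\varepsilon\le\varepsilon_0$, the complexity of this task for randomized algorithms is $\Omega(\mathsf C_{\rm on})$ and $\Omega(\mathsf C_{\rm ex})$, respectively. For $\theta\ge3/4$, the second bound holds even if both gradients are exact.

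**Corollary 2.5.** Under Assumptions 2.1 and 2.2 with $\theta<1$, let $\delta,\varepsilon\in(0,1]$, and take $\nu=1$ if $\theta\le1/2$. A $(\delta,\varepsilon)$-GS point can be found with probability at least $2/3$ using $\tilde O(\min\{\delta,\varepsilon^{1/\nu}\}^{-4})$ online queries.

**Remark 2.6.** At $\delta=\varepsilon$, the online complexity is $\tilde\Theta(\varepsilon^{-4})$ exactly when $\theta\le3/5$. This is also the range in which Khan and Xu obtain $\varepsilon^{-4}$, for their criterion and with their additional structure. The online exponent changes form again at $\theta=2/3$. Both exponents diverge as $\theta\to1$.

## 3 The Endpoint θ = 1

If $F(x,\cdot)$ is concave, game stationarity remains tractable. Subtracting $\frac{\varepsilon}{4D}\|y-y_{\rm init}\|^2$ changes slopes by at most $\varepsilon/2$ and leaves primal gradients unchanged. The new objective has $\theta=1/2$ and $\mu=\sqrt{\varepsilon/D}$, so Corollary 2.5 gives a polynomial, dimension-free bound. The extended KŁ property does not share this feature.

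Let $\mathcal C=[-1,1]^d$. Let $H:\mathcal C\times\mathcal C\to[-1,1]$ be any $1$-Lipschitz function with $1$-Lipschitz gradient, and put

$$\mathcal T(a,k)=\big(\operatorname{proj}_{\mathcal C}(a-\nabla_aH),\ \operatorname{proj}_{\mathcal C}(k+\nabla_kH)\big).$$

A *$\kappa$-solution* of $\min_a\max_kH$ is a point with $\|\mathcal T(a,k)-(a,k)\|\le\kappa$.

**Theorem 3.1.** There is a polynomial $M=M(d,1/\kappa)$, for $\kappa\in(0,1]$, with the following property. Consider the noiseless instances of (P) that satisfy Assumptions 2.1 and 2.2 with $\theta=1$ and $d_x,d_y,\ell,L,D,\Delta,1/\mu\le M$. Suppose an algorithm finds a $(1/M,1/M)$-GS point of each such instance with $N$ queries and probability at least $2/3$.

Then a $2\kappa$-solution of every $H$ as above can be found with $O(d(N+1))$ queries to $(H,\nabla H)$ and probability at least $1/2$. The resulting algorithm is deterministic if the given one is. The reduction uses only instances with $\Phi(x)=\|x\|$.

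Bernasconi et al. (2026, Theorem 1.1) proved that finding an approximate stationary point of a smooth min-max problem on a product of cubes takes a number of value and gradient queries exponential in the dimension or the inverse accuracy. Theorem 3.1 transfers this lower bound to (P), with a polynomial change of parameters. The hardness holds even though a global minimizer of $\Phi$ is known in advance.

The construction for Theorem 2.4 also covers the endpoint.

**Proposition 3.2.** For $\theta=1$, with the other parameters as in Theorem 2.4(2), no dimension-independent number of queries suffices to find a $(\delta,\varepsilon)$-OS point, even without noise.

## 4 Concluding Remarks

Without weak convexity, a nearly optimal dual value need not give a useful primal gradient. The dual problem must be solved in distance, and Theorem 2.4 gives the cost of doing so. At $\theta=1$ the KŁ inequality no longer controls that distance.

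We have not determined the optimal exponent for game stationarity, the complexity for $\delta<\varepsilon$, or the dependence on the number of terms in a finite sum. We do not treat primal constraints. Our hard instances are not weakly convex, so they do not limit the class studied by Khan and Xu.

## A Proofs for the upper bounds

Auxiliary notation is local to each appendix. We prove Theorem 2.4(1) in the larger range $\varepsilon^{1/\nu}\le\delta\le1$. Assumption 2.1 gives

$$|S(x,y)-S(x',y)|\le L\|x-x'\|.\tag{2}$$

**Lemma A.1.** If $S(x,y)\le s$, then $\Gamma(x,y)\le Cs^{1+\nu}$. If also $x\notin Z$, then $\Phi$ is differentiable at $x$ and $\|\nabla_xF(x,y)-\nabla\Phi(x)\|\le Cs^\nu$.

*Proof.* The first claim is Assumption 2.2, since $1/\theta=1+\nu$.

Let $y^*$ minimize $\Gamma(x,\cdot)^{1-\theta}+b\|\cdot-y\|$ over $\mathcal Y$, where $b=\mu(1-\theta)/2$. If $\Gamma(x,y^*)>0$, first-order optimality gives $(1-\theta)\Gamma(x,y^*)^{-\theta}S(x,y^*)\le b$, contradicting Assumption 2.2. So $y^*$ is a maximizer, and $\|y^*-y\|\le\Gamma(x,y)^{1-\theta}/b\le Cs^\nu$.

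By (2) and the first claim, $0\le\Phi(x')-F(x',y^*)\le C\|x'-x\|^{1+\nu}$ for all $x'$. Hence $\nabla\Phi(x)=\nabla_xF(x,y^*)$. Finally, $\nabla_xF(x,\cdot)$ is $L$-Lipschitz. ∎

**Lemma A.2.** Let $g\le s=O(1)$, and let $(x,y)$ be within distance $r$ of the reference. Then $\mathrm{Refine}(x,y,s)$ moves $y$ by $O(s^\nu)$. It costs $O(s^{\nu-1})$ exact-dual queries, or $\tilde O((r^2+s^{2\nu})/s^2)$ online queries.

If $S(x,y)\le2s$, the reference estimate has error at most $g/64$, and all links succeed, then the output has slope at most $s$.

*Proof.* The safeguard bounds the displacement and the step count. For each fixed value of $t-t^-$, the intervals $(t^-,t]$ are disjoint. The squared lengths of the corresponding links therefore sum to at most the squared path length. There are logarithmically many such values, which gives the online cost.

Under the further hypotheses, each $V_t$ has error at most $s/16$. Put $d_t=y_{t+1}-y_t$. The inclusion $V_t-Ld_t\in\mathcal N_{\mathcal Y}(y_{t+1})$ and smoothness give

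$$S(x,y_{t+1})\le2L\|d_t\|+\frac s{16},\qquad F(x,y_{t+1})-F(x,y_t)\ge\frac L2\|d_t\|^2-\frac s{16}\|d_t\|.$$

The first inequality gives slope at most $s$ at termination. By the second, every earlier step gains at least $s\|d_t\|/16\ge s^2/(64L)$. The total gain is $O(s^{1+\nu})$ by Lemma A.1. So there are $O(s^{\nu-1})$ steps, of total length $O(s^\nu)$. A safeguard with large enough $C$ is never triggered. ∎

For the analysis, imagine that all $J$ levels of (1) are always generated, while only the required ones are paid for. The total number of links and fresh estimates is polynomial in $1/g$. Choose $\beta$ polynomially small, so that all of them succeed except with probability $c'\varepsilon$, for a small $c'$. Call this the *good event*.

**Lemma A.3.** On the good event, every anchor has slope at most $\delta$ and estimation error at most $g/64$, and $S(w,y^j)\le s_j$ at every level of (1). If $K=O(1/(\delta\varepsilon))$, all anchors together cost

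$$\tilde O\big(\varepsilon^{-1}g^{-2}\max\{1,\delta^{2\nu-1}\}\big)\ \text{ online queries, or }\ \tilde O(Kg^{\nu-1})\ \text{ exact-dual queries.}$$

*Proof.* Each stored estimate is a sum of at most $\lambda$ terms, each with error at most $g/(64\lambda)$. Also $\|x_k-x_{k^-}\|\le(k-k^-)\delta$. By induction and (2), the dual point of the reference has slope at most $(1+L+\ell)R_k$ at $x_k$. Lemma A.2 then gives $S(x_k,y_k)\le\delta$. Every $w$ in epoch $k$ is within $\delta$ of $x_k$. Hence $S(w,y^0)\le s_0$, and Lemma A.2 applies at each level.

Summing a geometric series shows that all points used to build anchor $k$ lie within $O(R_k^\nu)$ of its reference. Its online cost is therefore $\tilde O(R_k^{2\nu}/g^2)$. The radius $R_k$ takes logarithmically many values $R\in[\delta,1]$, each $O(1+K\delta/R)$ times. Summing gives the online bound. In the exact-dual setting, each anchor costs $\tilde O(g^{\nu-1})$. ∎

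*Proof of Theorem 2.4(1).* Almost surely each $w$ lies outside $Z$. Conditional on the past, on $w$ and on $y^0,\dots,y^J$, the mean of $G(w)$ is $\nabla_xF(w,y^J)$. By Minkowski's inequality, its root mean square is at most

$$\ell+\sum_{j=1}^JCs_j^\nu/\sqrt{p_j}\le\Lambda:=C(J+1).$$

By Lemmas A.1 and A.3,

$$\mathbb E\|\nabla_xF(w,y^J)-\nabla\Phi(w)\|\le b:=Cg^\nu+2\ell c'\varepsilon .$$

Put $r=\delta/(2T)$ and $\alpha=r/(\Lambda\sqrt T)$. Index the steps of an epoch by $t$, and write $G_t=G(w_t)$. The regret inequality of projected online gradient descent gives

$$\mathbb E\Big[\sum_t\langle G_t,u_t\rangle+r\Big\|\sum_tG_t\Big\|\Big]\le\frac{r^2}{2\alpha}+\frac\alpha2T\Lambda^2=r\Lambda\sqrt T.$$

Let $\bar\Phi(x)=\mathbb E_\zeta\Phi(x+\zeta)$. Its expected increment in step $t$ is $\mathbb E\langle\nabla\Phi(w_t),u_t\rangle$. The vectors $G_t-\nabla_xF(w_t,y_t^J)$ are martingale differences, so their sum has expected norm at most $\Lambda\sqrt T$. Therefore

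$$\mathbb E[\bar\Phi(x_{k+1})-\bar\Phi(x_k)]\le-r\,\mathbb E\Big\|\sum_t\nabla\Phi(w_t)\Big\|+2r\Lambda\sqrt T+2rTb.$$

The average of the $\nabla\Phi(w_t)$ belongs to $\partial_\delta\Phi(x_k)$. Summing over epochs, the output satisfies

$$\mathbb E\operatorname{dist}(0,\partial_\delta\Phi(x_k))\le\frac{2(\Delta+\ell)}{K\delta}+\frac{2\Lambda}{\sqrt T}+2b.$$

This is at most $\varepsilon/10$ with $K=O(1/(\delta\varepsilon))$, $T=\tilde O(\varepsilon^{-2})$ and small $c,c'$.

It remains to count queries. All points used in (1) lie within $O(\delta^\nu)$ of the anchor. Computing through level $j$ costs $\tilde O(\delta^{2\nu}/s_j^2)$ online queries, or $\tilde O(s_j^{\nu-1})$ exact-dual queries. Weighting by $p_j$, the expected cost of one estimator is

$$\tilde O(1+\delta^{2\nu}g^{2\nu-2})\quad\text{or}\quad\tilde O(1+g^{3\nu-1}),$$

respectively. Multiply by $KT$, add the costs in Lemma A.3, and substitute $g=c\varepsilon^{1/\nu}$. The totals are

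$$\tilde O\big(\delta^{-1}\varepsilon^{-3}+\varepsilon^{-1-2/\nu}\max\{1,\delta^{2\nu-1}\}\big)\quad\text{and}\quad\tilde O\big(\delta^{-1}\varepsilon^{-\max\{3,1/\nu\}}\big).\tag{3}$$

These are $\tilde O(\mathsf C_{\rm on})$ and $\tilde O(\mathsf C_{\rm ex})$. Stop the algorithm at ten times its expected cost bound. By Markov's inequality, with probability at least $2/3$ it finishes, the good event holds, and the output is OS. ∎

*Proof of Corollary 2.5.* Run the algorithm with radius $\gamma=\min\{\delta,(c\varepsilon)^{1/\nu}\}$ and accuracy $\gamma^\nu$. On the event just described, $S(x_k,y_k)\le\gamma\le\varepsilon$. By (2) and Lemma A.1, the gradients of $F(\cdot,y_k)$ and $\Phi$ differ by $O(\gamma^\nu)$ almost everywhere within $2\gamma$ of $x_k$. So $(x_k,y_k)$ is $(\delta,\varepsilon)$-GS for small $c$. The online cost (3) is $\tilde O(\gamma^{-\max\{1+3\nu,\,2+\nu,\,3-\nu\}})$, which is $\tilde O(\gamma^{-4})$. ∎

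## B Proofs for the lower bounds

Here $c$ and $C$ are absolute constants. We allow a stronger oracle that returns the germ of $f(\cdot,\cdot;\xi)$ at the query. Fix $R\in[\delta,1]$ and put $n=\lceil1/(\varepsilon R)\rceil$.

### B.1 The value function

Fix two smooth scalar functions.

- $A$ is even, is nondecreasing on $\mathbb R_+$, vanishes on $[-2,2]$, and equals $1$ outside $(-3,3)$.
- $B$ is odd and nondecreasing, with $B(t)=t$ on $[-7,7]$ and $B=8$ on $[9,\infty)$.

With the convention $t_0=5$, define

$$P_m(t)=-\sum_{i=1}^mA(t_{i-1})\big(B(t_i)+8\operatorname{sgn}t_{i-1}\big).$$

Since $A'(t)$ has the sign of $t$ and $|B|\le8$,

$$|P_m|\le16m,\qquad\|\nabla^2P_m\|\le C,\qquad -C\le\partial_iP_m\le-A(t_{i-1})B'(t_i).\tag{4}$$

Moreover, $\partial_iP_m=0$ when $|t_i|\ge9$.

Let $v_1,\dots,v_n$ be orthonormal. Let $\Pi$ be the projection onto the centered ball of radius $\rho=C'/\varepsilon$, with $C'$ large. Set

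$$t_i(x)=\langle v_i,\Pi x\rangle/R,\qquad\Phi(x)=2\varepsilon R\,P_n(t(x))+\|x-\Pi x\|.$$

Since $\varepsilon\sqrt n\le\sqrt2$, the function $\Phi$ is $C$-Lipschitz. Its initial gap is at most $128$.

**Lemma B.1.** If $|t_n(x)|<5$, then $x$ is not $(\delta,\varepsilon)$-OS.

*Proof.* Let $i\ge1$ be least with $|t_i(x)|<5$. Write the first term of $\Phi$ as $\psi(\Pi x)$, where $\psi$ is smooth and $\|\nabla\psi\|\le C$. For $\|x'-x\|<2R$ we have $|t_{i-1}(x')|>3$ and $|t_i(x')|<7$. Thus $\langle\nabla\psi(\Pi x'),v_i\rangle\le-2\varepsilon$ by (4).

If $\|x'\|>\rho$, then $|\langle\hat x',v_i\rangle|\le7/\rho$ and

$$\nabla\Phi(x')=\hat x'+\frac{\rho}{\|x'\|}(I-\hat x'\hat x'^\top)\nabla\psi(\Pi x').$$

If $\|x\|\le\rho+2$, it follows that $\langle\nabla\Phi(x'),v_i\rangle\le-3\varepsilon/2$ for almost all such $x'$. If $\|x\|>\rho+2$, it follows that $\langle\nabla\Phi(x'),\hat x\rangle\ge1-C/\rho\ge1/2$. Both inequalities pass to $\partial_\delta\Phi(x)$. ∎

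### B.2 The mask

Let $0<\eta\le1/4$ and $m_i=\max_{j\ge i}|t_j|$. Define masks $\zeta_i$ and gates $w_i$ by

$$\zeta_i=A(t_{i-1})\big(\min\{2\eta-t_i,\ 7\eta-4m_i\}\big)_+,\qquad w_i=\big(\min\{1,\ |t_{i-1}|-1,\ 2-2m_i\}\big)_+ .$$

If $w_i>0$, then $|t_{i-1}|>1>m_i$, so at most one gate is nonzero. We have $0\le\zeta_i\le4\eta$, and $w_i=1$ on the closed support of $\zeta_i$. In particular, these supports are disjoint. The vectors $w$ and $\zeta$ are $C$-Lipschitz in $t$, uniformly in $\eta$ and $n$.

**Lemma B.2.** On the set $\{m_j<\eta\}$ we have $w_i=\zeta_i=0$ for $i>j$. On this set, the functions $w$, $\zeta_1,\dots,\zeta_{j-1}$ and $P_n-\zeta_j$ do not depend on $t_j,\dots,t_n$.

*Proof.* The first claim holds because $|t_{i-1}|<\eta$ for $i>j$. Now let $i\le j$. If $m_i\ge\eta$, then $m_i$ is determined by the coordinates before $j$. If $m_i<\eta$, then $\zeta_i=A(t_{i-1})(2\eta-t_i)$ and $w_i$ depends only on $t_{i-1}$. Finally, $P_n$ depends on $t_j,\dots,t_n$ only through $-A(t_{j-1})t_j$, and subtracting $\zeta_j$ cancels this term. ∎

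Below we construct functions $Q(w,y)\ge0$, unit vectors $e_1,\dots,e_n$ and a number $g>0$ with the following properties.

- **(Q1)** $\min_yQ=0$ and $S[-Q(w,\cdot)]\ge cQ^\theta$.
- **(Q2)** $Q(w(t(x)),y)$ and its $y$-gradient are $C$-Lipschitz in $(x,y)$.
- **(Q3)** $Q\ge cg\varepsilon$ whenever $w_i=1$ and $\langle e_i,y\rangle\le\varepsilon/4$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Define

$$F(x,y)=\Phi(x)-Q(w,y)-2\varepsilon R\sum_{i=1}^n\zeta_i\,\chi(\langle e_i,y\rangle/\varepsilon).\tag{5}$$

**Lemma B.3.** For sufficiently small $\eta$, independent of the dimensions, $F$ has value function $\Phi$. It satisfies Assumption 2.2 and the noiseless form of Assumption 2.1 with absolute constants, provided $\mathcal Y$ has diameter at most $C$.

*Proof.* The last term of (5) is at most $8\varepsilon R\eta$ in size. Its $y$-gradient has norm at most $CR\eta$, is $C$-Lipschitz in $x$, and is $CR\eta/\varepsilon$-Lipschitz in $y$. With (Q2), this shows that $F$ and $\nabla_yF$ are $C$-Lipschitz. Hence $F(\cdot,y)-F(\cdot,y')$ is $C\|y-y'\|$-Lipschitz. Take $Z$ to be the set where $\Phi$, $w$ or $\zeta$ is not differentiable as a function of $x$.

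Wherever the last term or its $y$-gradient is nonzero, (Q3) gives $Q\ge cg\varepsilon$. For small $\eta$, that term is therefore at most $Q$, and its $y$-gradient is at most half the slope in (Q1). So $Q\le\Phi-F\le2Q$, and the remaining claims follow from (Q1). ∎

### B.3 Three instances

**Instance I: a long dual chain.** Let $\theta\in[3/4,1]$, and let $\mathcal Y$ be the centered ball of radius $\varepsilon$. Take $m=\lfloor\varepsilon^{1-1/\nu}/C_1\rfloor$ if $\theta<1$, and any $m\ge1$ if $\theta=1$. Put $a=C_1m$ and $g=\varepsilon/a$. In both cases $(g\varepsilon)^\theta\le g$.

Choose orthonormal vectors $e_{ij}$ for $i\le n$ and $j\le m$. Set $e_i=e_{im}$ and $u^i_j=\langle e_{ij},y\rangle/g$. Let $\Lambda$ be smooth and odd, with $\Lambda=0$ on $[-1,1]$, $0\le\Lambda'\le1$, and $\Lambda'=1$ outside $(-2,2)$. Define

$$U(u)=P_m(u)-\Lambda(u_m),\qquad Q(w,y)=\frac{g^2}a\sum_{i=1}^n\Big(U(u^i)-2a+\tfrac52aw_i\Big)_+^2 .$$

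For a large absolute constant $C_1$, the properties of $P_m$ give

$$|U+u_m|\le a/10,\qquad\langle\nabla U,u\rangle\ge-a/10-(u_m)_+,\qquad\|\nabla U\|^2\le a.\tag{6}$$

Since $|u_m^i|\le a$ on $\mathcal Y$, every summand with $w_i=0$ vanishes. Write the remaining one as $g^2h^2/a$, where $0\le h\le2a$. It vanishes at $y=\varepsilon e_i$.

Suppose $h>0$. Then $U>-a/2$, so $u_m<0.6a$. Some coordinate $j$ has $\partial_jU\le-1$ and $u_j\le0.6a$. Indeed, take $j=m$ if $|u_m|\ge5$, and otherwise take the first $j$ with $|u_j|<5$.

Let $V=\sum_l\partial_lU\,e_{il}$, so that $\nabla_yQ=(2gh/a)V$ and $\|V\|\ge1$. At a boundary point of $\mathcal Y$, for any $\lambda\ge0$, the vector $V+\lambda\hat y$ has component at most $-1+0.6\lambda$ along $e_{ij}$. By (6), it has component at least $\lambda-0.7$ along $\hat y$. Its norm is therefore at least $0.3$. Consequently

$$S[-Q]\ge0.6\,gh/a,\qquad Q^\theta=(g\varepsilon)^\theta(h/a)^{2\theta}\le2gh/a,$$

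which proves (Q1).

The Lipschitz constant of $\nabla_yQ$ in $y$ is at most $\sup\frac2a(\|\nabla U\|^2+h\|\nabla^2U\|)\le C$. Also $\|\nabla_yQ\|\le C\varepsilon$, and both $Q$ and $\nabla_yQ$ are $C\varepsilon$-Lipschitz in $w$. Since $w$ is $C/R$-Lipschitz in $x$ and $R\ge\varepsilon$, (Q2) holds. In the situation of (Q3), (6) gives $h\ge0.15a$, as required. This instance has no noise: $f=F$.

**Instance II: dual noise.** Let $\theta\in[1/2,1)$, $g=\varepsilon^{1/\nu}$ and $r=R^\nu$. Then $g\le\varepsilon\le R\le r\le1$. Write $y=(z,y')$, and let $\mathcal Y$ be the product of the balls $\|z\|\le r$ in $\mathbb R^n$ and $\|y'\|\le\varepsilon$. Choose orthonormal $e_1,\dots,e_n$ in the $y'$-space.

Let $\omega:\mathbb R\to[0,1]$ be smooth, with $\omega=0$ on $(-\infty,3/4]$ and $\omega(1)=1$. At most one index has $z_i\ge3r/4$. Define

$$\bar y(z)=\varepsilon\sum_i\omega(z_i/r)e_i,\qquad Q=\frac R{2r}\|z-rw\|^2+\frac g{2\varepsilon}\|y'-\bar y(z)\|^2 .$$

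Both $rw$ and $\bar y(z)$ are feasible, so $\min Q=0$. Put $\alpha=\|z-rw\|/r\le2$ and $\beta=\|y'-\bar y(z)\|/\varepsilon\le2$. Moving toward $\bar y(z)$ shows that the slope in $y'$ is at least $g\beta$. Moving toward $rw$ shows that the slope in $z$ is at least $R\alpha-Cg\beta$. Thus $S[-Q]\ge c(R\alpha+g\beta)$. Also

$$Q^\theta\le(Rr\alpha^2)^\theta+(g\varepsilon\beta^2)^\theta\le2(R\alpha+g\beta),$$

which proves (Q1). Property (Q2) follows by differentiation from the ordering of the scales. For (Q3), either $\omega(z_i/r)\le1/2$ and $\alpha\ge c$, or else $\beta\ge1/4$.

Let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Bernoulli}(p)$ bits with $p=g^2/r^2$, and set

$$f=F+g\sum_i(\xi_i/p-1)\,\omega(z_i/r)\langle e_i,y'\rangle .$$

The gradient of $g\,\omega(z_i/r)\langle e_i,y'\rangle$ is bounded by $Cg$ and is $Cg/r$-Lipschitz. At most one such gradient is nonzero at each point. So the variance and the mean-square Lipschitz constant are at most $C$. If $\xi_i=0$, the added term cancels the only occurrence of $e_i$ in the expansion of $-Q$. We say that a query *touches* $i$ if $z_i\ge3r/4$.

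**Instance III: primal noise.** For any $\theta$, take $F=\Phi$, independent of $y$. With independent $\mathrm{Bernoulli}(p)$ bits and $p=\varepsilon^2$, set

$$f=\Phi+2\varepsilon R\sum_i(\xi_i/p-1)\zeta_i .$$

Then $\mathbb E\|\nabla_xf\|^2\le C$. A query *touches* $i$ if $t(x)$ lies in the closed support of $\zeta_i$. This instance recovers the lower bound of Cutkosky et al. (2023) in our oracle model.

### B.4 Hiding the directions

*Proof of Theorem 2.4(2) and Proposition 3.2.* Choose the primal vectors and the dual vectors as independent, uniformly random orthonormal families in a large dimension $d$. Each instance involves them only through their inner products with $\Pi x$ and $y$. In Instance II this is seen by expanding the square.

Consider a simulated run of $N$ queries. After each query we reveal some vectors. We then answer with the function obtained by replacing all inner products with unrevealed vectors by zero. The rules for revealing are as follows.

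- **Instance I.** Reveal the next dual vector $e_{jl}$ in lexicographic order, together with $v_1,\dots,v_{j-1}$.
- **Instances II and III.** Determine which index the query touches, with unrevealed coordinates set to zero. If it touches $i$ and its sample has $\xi_i=1$, mark $i$, and in Instance II reveal $e_i$. Then reveal $v_1,\dots,v_{j-1}$, where $j$ is the least unmarked index, or $n+1$ if all are marked.

Given the simulated history, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed vectors of its family. The vectors $\Pi x$ and $y$ are bounded independently of $d$. By Chebyshev's inequality and a union bound, the following event has probability at least $3/4$ for large $d$. At every query and at the output, all inner products with previously unrevealed vectors are smaller in absolute value than $R\eta$ in the primal space, and than $g/8$ in the dual space.

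On this event the simulated answers are the true answers. We have $m_j<\eta$, and in Instances I and II the factor $\chi(\langle e_j,y\rangle/\varepsilon)$ equals one near the query. By Lemma B.2, the germ of (5) involves none of $v_j,\dots,v_n$. The remaining dependence is checked by instance.

- In Instance I, the dual blocks after $j$ vanish. Block $j$ involves only $e_{j1},\dots,e_{jl}$, because $A$ and $\Lambda$ vanish near zero.
- In Instance II, an unmarked index $i$ is either untouched or has $\xi_i=0$. In both cases the germ does not involve $e_i$.
- In Instance III, either $\xi_j=0$ or $\zeta_j$ vanishes near the query. In both cases Lemma B.2 applies.

So on this event, if $v_n$ is never revealed, the true run fails by Lemma B.1.

In Instance I, $v_n$ is not revealed when $N\le nm$. With $R=\delta$, this gives the bound $\Omega(\delta^{-1}\varepsilon^{-1/\nu})$ for $3/4\le\theta<1$. For $\theta=1$, the length $m$ is arbitrary, which proves Proposition 3.2.

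In Instances II and III, each query inspects at most one bit, and the simulated history depends only on inspected bits. The expected number of marked indices is at most $pN$. If $N\le n/(4p)$, all indices are marked with probability at most $1/4$. The success probability is then at most $1/2$ on average over the families, and hence for some fixed choice of them.

Instance III with $R=\delta$ gives $\Omega(\delta^{-1}\varepsilon^{-3})$ in both settings. Instance II gives $\Omega(R^{2\nu-1}\varepsilon^{-1-2/\nu})$ in the online setting, and we take the better of $R=\delta$ and $R=1$. These bounds match (3). For $\theta<1/2$, Instance III alone suffices. ∎

## C Proofs for the endpoint

In this appendix, "poly" denotes a quantity bounded by a fixed polynomial in $d$ and $1/\kappa$. All cutoff functions are smooth and take values in $[0,1]$.

The construction starts from $\langle x,p\rangle+\|p\|^2-1$ on the unit ball, for small $x$. Its dual maximizers have $\|p\|=1$, so none of them is game stationary. The KŁ inequality fails at two places: near $p=0$ and at $p=-\hat x$. We insert $H$ at both, so that finding a violation solves the min-max problem. A hidden dual direction then removes the remaining violations.

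**Lemma C.1.** For $m\in\{2d,2d+1\}$ there is a function $\Psi_m:\mathbb R^m\times\mathcal C\to(-\infty,0]$ whose value, gradient and gradient Lipschitz constant are poly. Its value and gradient are computed from one query to $H$, and it has the following properties.

1. $\Psi_m(a,k)=0$ for $\|a\|\ge1$.
2. $\langle\nabla_a\Psi_m,a\rangle\ge0$ for $\|a\|\ge1/2$.
3. If $\|a\|\le1/2$ and $S[\Psi_m](a,k)\le10$, then the point at which $H$ is queried is a $\kappa$-solution.

The queried point is a poly-Lipschitz function of $(a,k)$.

*Proof.* Pad the first argument of $H$ to dimension $m$ with dummy coordinates, and let $\tau=\kappa/(8\sqrt m)$. Choose a smooth $\phi:\mathbb R\to[-1,1]$ that is the identity on $[-1+\tau,1-\tau]$, with $0\le\phi'\le1$ and $|\phi''|\le C/\tau$. Apply it coordinatewise, and put

$$W(s)=(|s|-1+2\tau)_+^2/\tau,\qquad H_1(a,k)=H(\phi(a),k)+\sum_iW(a_i).$$

Suppose $S[H_1](a,k)\le\kappa/4$. Since $|W'(s)|\ge2$ for $|s|\ge1-\tau$, every $|a_i|$ is below $1-\tau$, and $\phi(a)=a$. The projection of $a_i+W'(a_i)$ onto $[-1,1]$ is within $2\tau$ of $a_i$. So the residual of $\mathcal T$ is at most $2\tau\sqrt m+\kappa/4$ in $a$, and at most $\kappa/4$ in $k$. Thus $(a,k)$ is a $\kappa$-solution.

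Since $sW'(s)\ge s^2-1$, we also have $\langle\nabla_aH_1,a\rangle\ge\|a\|^2-m-\|a\|\ge0$ for $\|a\|\ge2\sqrt m$. Let $\chi$ be nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\Psi_m(a,k)=\frac{40}\kappa\,\chi(\|a\|)\Big(H_1(4\sqrt m\,a,k)-1-\frac{16m}\tau\Big).$$

The last factor is nonpositive for $\|a\|\le1$, and the three properties follow. ∎

To insert $\Psi_{2d}$ at $p=-\hat x$, we need coordinates on the tangent space of the sphere that vary continuously with $\hat x$. Such coordinates do not exist globally. The next lemma lets them degenerate only where $H$ has been solved. Let $e_0$ be the first basis vector of $\mathbb R^{2d+1}$, and let $\pi$ delete that coordinate.

**Lemma C.2.** On the unit sphere of $\mathbb R^{2d+1}$ there is a smooth, poly-Lipschitz matrix function $O$ with $\|O\|\le1$. Its value and derivative are computed from $O(d)$ queries to $H$. For some $r=1/\mathrm{poly}$, every unit vector $\hat x$ satisfies one of the following:

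- $\hat x$ is *regular*, meaning that $O(\hat x)$ is an orthogonal reflection and $\|O(\hat x)e_0-\hat x\|\le1/100$;
- $\operatorname{proj}_{\mathcal C^2}(\pi\hat x/r)$ is a $\kappa$-solution.

*Proof.* Let $T_0(z)=\chi(\|z\|)\,\mathcal T(\operatorname{proj}_{\mathcal C^2}z)$, where $\chi=1$ on $[0,2\sqrt{2d}]$ and $\chi=0$ beyond $3\sqrt{2d}$. If $\|z-T_0(z)\|\le\kappa$, then $\chi(\|z\|)=1$, and $\operatorname{proj}_{\mathcal C^2}z$ is a $\kappa$-solution.

We first smooth $T_0$. Take the standard triangulation of a grid with mesh $1/\mathrm{poly}$, and a smooth partition of unity subordinate to its open stars. The weights can be chosen with poly gradients: mollify the indicator of the set where a hat function exceeds $1/(4d+2)$, and normalize. Let $T_1$ be the corresponding weighted average of the vertex values of $T_0$. For a fine mesh, $\|T_1-T_0\|\le\kappa/2$ and $T_1=0$ beyond radius $4\sqrt{2d}$. Its value and derivative at any point use at most $2d+1$ vertices.

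Put $r=\kappa/(10^5d)$. Define $v=\hat x-e_0-(0,rT_1(\pi\hat x/r))$ if $\hat x_0>0$, and $v=\hat x-e_0$ otherwise. Let $s_0=(r\kappa/2)^2$. Choose a smooth $\vartheta$ with bounded derivative, $\vartheta(s)\ge\max\{s,s_0/2\}$, and $\vartheta(s)=s$ for $s\ge s_0$. Set

$$O=I-2vv^\top/\vartheta(\|v\|^2).$$

Outside the cap $\{\hat x_0>0,\ \|\pi\hat x\|\le4\sqrt{2d}\,r\}$, this is the reflection that exchanges $e_0$ and $\hat x$. Inside the cap, if $\|v\|<r\kappa/2$, then $z=\pi\hat x/r$ satisfies $\|z-T_0(z)\|\le\kappa$, which is the second alternative. Otherwise $O$ is a reflection, with

$$\|Oe_0-e_0\|=2|v_0|/\|v\|\le128dr/\kappa,\qquad\|e_0-\hat x\|\le8\sqrt d\,r.$$

So $\hat x$ is regular. ∎

Now let $x\in\mathbb R^{2d+1}$, let $p$ range over the unit ball of $\mathbb R^{2d+1}$, and let $k,k'\in\mathcal C$. Let $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. Put

$$b=p+\hat x,\qquad a=\pi O(\hat x)b/\eta,\qquad\varrho(\hat x,p,k')=\eta^2\chi(\|b\|/\eta)\,\Psi_{2d}(a,k').$$

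The value and first derivatives of $\varrho$ are at most $\eta\cdot\mathrm{poly}$, with the polynomial independent of $\eta$. Choose $\eta=1/\mathrm{poly}\le10^{-3}$ so that they are at most $1/100$.

Let $\mathsf m$ be smooth, concave and nondecreasing, with $\mathsf m(s)=s$ on $[0,1/32]$ and $\mathsf m\le1/16$. Define

$$\Gamma_0=1-\|p\|^2-\Psi_{2d+1}(4p,k),\qquad\Gamma_1=1-\langle\hat x,p\rangle-\varrho,\qquad\Gamma^\circ=\Gamma_0+\mathsf m(\|x\|)\,\Gamma_1 .$$

All three are nonnegative. Terms containing $\mathsf m(\|x\|)$ are zero at $x=0$. Define two sets.

- $\mathcal B_0$ consists of the pairs $(p,k)$ with $\|p\|\le1/8$ and $S[\Psi_{2d+1}](4p,k)\le10$.
- $\mathcal B_1$ consists of the triples $(\hat x,p,k')$ with $\|p\|=1$ and $\|b\|\le3\eta$ such that either $\hat x$ is not regular, or $\|a\|\le1/2$ and $S[\Psi_{2d}](a,k')\le10$.

**Lemma C.3.** Outside $\mathcal B_0$ and $\mathcal B_1$, we have $S[-\Gamma^\circ(x,\cdot)]\ge\mu_0\Gamma^\circ$ for some $\mu_0=1/\mathrm{poly}$.

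*Proof.* Suppose first that $\|p\|<1$. If $\|p\|\ge1/8$, the radial derivative of $-\Gamma_0$ is at least $1/4$ by Lemma C.1(2). Otherwise, since $(p,k)\notin\mathcal B_0$, the slope of $-\Gamma_0$ is at least $9$. The second term of $\Gamma^\circ$ has dual gradient at most $1/8$. So the slope is at least $1/8$, while $\Gamma^\circ\le\mathrm{poly}$.

Now let $\|p\|=1$. Then $\Gamma_0=0$, and its gradient is normal to the sphere. We may assume $x\ne0$. It suffices to bound the slope of $-\Gamma_1$ from below by $\Gamma_1/\mathrm{poly}$, using only $k'$ and directions tangent to the sphere.

If $\|b\|>3\eta$, then $\Gamma_1=\|p-\hat x\|^2/2$. The tangential gradient has norm $\|b\|\|p-\hat x\|/2\ge\eta\Gamma_1$.

If $\|b\|\le3\eta$, then $\hat x$ is regular and $\Gamma_1\le3$. The map $\pi O$ annihilates $\mathsf n=Oe_0$ and is an isometry from $\mathsf n^\perp$ onto $\mathbb R^{2d}$. We have

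$$\|\mathsf n+p\|\le1/50,\qquad\langle b,\hat x\rangle=\langle b,p\rangle=\|b\|^2/2 .$$

Hence $0.99\|b\|\le\eta\|a\|\le\|b\|$. In particular, $\Psi_{2d}$ vanishes near every such point with $\|b\|\ge2\eta$, so the cutoff $\chi$ can be ignored.

For a vector $h_0$, the vector $h=h_0-\mathsf n\langle p,h_0\rangle/\langle p,\mathsf n\rangle$ is tangent at $p$. The derivative of $-\Gamma_1$ along $h$ is

$$\langle b,h\rangle+\eta\langle\nabla_a\Psi_{2d},\pi Oh_0\rangle.\tag{7}$$

If $\|a\|>1/2$, take $h_0=b$. Then $\|h-b\|\le\|b\|^2$, and the second term of (7) is nonnegative by Lemma C.1(2). The slope is at least $\|b\|/2\ge\eta/4$.

If $\|a\|\le1/2$, then $\|b\|\le\eta$ and $S[\Psi_{2d}]>10$. If the $k'$-slope of $\Psi_{2d}$ is at least $7$, the slope of $-\Gamma_1$ is at least $7\eta^2$. Otherwise $\|\nabla_a\Psi_{2d}\|\ge7$. Choose a unit vector $h_0\perp\mathsf n$ with $\pi Oh_0$ in the direction of $\nabla_a\Psi_{2d}$. Then $\|h\|\le1.1$, and (7) is at least $5\eta$. ∎

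*Proof of Theorem 3.1.* Each point $(\hat x,p,k,k')$ determines three *candidates* in $\mathcal C^2$: the two points queried by the functions $\Psi$, and the point in Lemma C.2. They are poly-Lipschitz functions of $(\hat x,p,k,k')$. On $\mathcal B_0$ and $\mathcal B_1$, some candidate is a $\kappa$-solution. Within distance $1/\mathrm{poly}$ of these sets, some candidate is therefore a $2\kappa$-solution.

By mollifying indicators, choose cutoffs $\omega_0(p,k)$ and $\omega_1(\hat x,p,k')$ that equal one on $\mathcal B_0$ and $\mathcal B_1$, have closed supports in those neighborhoods, and have poly first and second derivatives. We may assume $\|p\|\le1/2$ on the support of $\omega_0$, and $\|b\|\le1/2$ on the support of $\omega_1$. There $\Gamma_0\ge3/4$ and $\Gamma_1\ge1$, respectively. Thus $\Omega=\omega_0+\mathsf m(\|x\|)\omega_1$ satisfies

$$\Omega\le2\Gamma^\circ,\qquad\|\nabla_{(p,k,k')}\Omega\|\le\mathrm{poly}\cdot\Gamma^\circ,\qquad\Omega\ge\Gamma^\circ/\mathrm{poly}\ \text{ on }\mathcal B_0\text{ and }\mathcal B_1.\tag{8}$$

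*The instance.* By Brouwer's theorem, a grid search finds a $\kappa$-solution with $N_0=(C\sqrt d/\kappa)^{2d}$ queries. We may therefore assume $N\le N_0$. Add a dual variable $q$ in the unit ball of dimension $n'=\lceil32\log(10(N_0+1))\rceil$, so that $y=(p,k,k',q)$.

For a unit vector $q^*$, put $e=\langle q^*,q\rangle$. Let $\psi$ be nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. With a sufficiently small $\gamma=1/\mathrm{poly}$, define

$$F(x,y)=\|x\|-\psi(e)\,(\Gamma^\circ-\gamma e\,\Omega).$$

By (8), the last factor lies between $\Gamma^\circ/2$ and $2\Gamma^\circ$. Hence $\Phi(x)=\|x\|$. Every function of $\hat x$ is multiplied by $\mathsf m(\|x\|)\le\|x\|$, so $F$ and $\nabla_yF$ are poly-Lipschitz. Assumption 2.1 holds with $Z=\{0\}$.

At $x=0$, let the oracle return the limit of $\nabla_xF$ along the ray $\hat x=-e_0$, and use that direction to define the candidates. The gradient is constant along this ray near zero, and the limit is a Clarke subgradient.

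*The KŁ inequality.* The gap is zero if $e\ge1/2$, so assume $e<1/2$. Outside $\mathcal B_0$ and $\mathcal B_1$, Lemma C.3 and (8) give slope at least $\psi(e)\mu_0\Gamma^\circ/2$.

On $\mathcal B_0$ or $\mathcal B_1$, the gradient $\nabla_qF$ is a multiple of $q^*$ with coefficient at least $\psi(e)\gamma\Omega$. Since $e<1/2$, the distance from $q^*$ to the normal cone at $q$ is at least $1/2$. By (8), the slope is at least $\psi(e)\Gamma^\circ/\mathrm{poly}$. So Assumption 2.2 holds with $\theta=1$ and some $\mu=1/\mathrm{poly}\le1$.

*Every GS point has $e>1/4$.* Let $\delta,\varepsilon\le c_0\mu$ for a small absolute constant $c_0$. Suppose $e\le1/4$ and $S(x,y)\le\varepsilon$. The KŁ inequality gives $\Gamma^\circ\le2c_0$. Hence $\|p\|^2\ge1-2c_0$, and $\|\hat x-p\|^2\le256c_0$ if $\|x\|\ge1/64$.

Consider $x'\ne0$ within $2\delta$ of $x$. The terms of $F(\cdot,y)$ containing $\varrho$ and $\omega_1$ have gradient at most $1/10$ in total. Up to a constant, the rest is

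$$\|x'\|-\mathsf m(\|x'\|)\,(1-\langle\hat x',p\rangle).$$

Its gradient equals $p$ if $\|x'\|\le1/32$. Otherwise $\|x\|\ge1/64$, and the gradient is $\hat x'+O(\|\hat x'-p\|)=p+O(\sqrt{c_0})$. So every element of $\partial_\delta[F(\cdot,y)](x)$ lies within $1/5$ of $p$, and $(x,y)$ is not GS.

*The reduction.* Take $M$ larger than $1/(c_0\mu)$ and all the dimensions and constants above. Run the given algorithm, answering its queries with $F^\circ=\|x\|-\Gamma^\circ$. After each query, test whether one of its three candidates is a $2\kappa$-solution. Each step uses $O(d)$ queries to $H$.

This run does not depend on $q^*$, which we now choose uniformly at random. The spherical cap bound gives $\Pr(\langle q^*,q\rangle\ge1/4)\le\exp(-n'/32)$ for each fixed $q$ in the unit ball. So with probability at least $9/10$, all queries and the output have $e<1/4$.

Suppose this happens and no candidate is a $2\kappa$-solution. Then every query avoids the supports of $\omega_0$ and $\omega_1$, and the answers are exactly those of $F$. The output has $e<1/4$, so the algorithm fails on $F$. This has probability at most $1/3$. Hence a $2\kappa$-solution is found with probability at least $9/10-1/3>1/2$. The reduction itself uses no randomness. ∎
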